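# Exact Conditions for Model Recovery by Boosting with Multiple Testing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kapetanios, Sarafidis and Ventouri (2026) prove that Boosting with Multiple Testing (BMT) recovers a sparse time series regression. They assume sub Weibull tails, proxies bounded away from the span of the signals, a score gap of larger order than $\sqrt{\log n/T}$ at every subset of signals, and a sufficiently large threshold exponent. For the same procedure and a fixed number of signals, we weaken each requirement and identify the constants. Under joint mixing we obtain the recovery probability itself, and a scalar index at which recovery has a sharp threshold. Proxies may approach the signals, and the score gap may be of order $\log n/T$. With $n=O(T^\kappa)$ candidates, moments of order above $4+2\kappa$ suffice, and this order cannot be lowered. If the errors are conditionally sub Gaussian, regressor moments of any order above four allow nearly exponentially many candidates. In a design with near duplicate regressors, BMT attains the information theoretic limit, including its constant.

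## 1 Introduction

Selecting a few regressors from a large pool is hardest when the pool contains proxies, which have zero coefficients but move with the true signals. Greedy methods are attractive here because they use only small least squares regressions. Their theory follows two routes. The first keeps wrong variables out by a condition that favours the signals (Tropp, 2004; Zhang, 2009; Cai and Wang, 2011). The second tolerates wrong admissions but bounds the eigenvalues of all small submodels from below (Ing and Lai, 2011; Zhang, 2011; Ing, 2020; Kozbur, 2020).

Kapetanios, Sarafidis and Ventouri (2026), henceforth KSV, take the first route for dependent data. Their BMT procedure admits the most significant candidate at each stage and stops by the multiple testing rule of Chudik et al. (2018). Their main result, Theorem 2, gives exact recovery of a fixed number of signals among $n=O(T^\kappa)$ candidates. Grivas et al. (2026) obtain an analogue for binary responses, again under a stagewise dominance condition.

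The hypotheses of KSV exclude cases that matter in applications. A proxy cannot approach a signal, although competing measures of one economic concept are often nearly identical. All variables must have sub Weibull tails. Dominance must hold even at subsets that the algorithm never visits. Finally, the threshold exponent must exceed an unspecified constant $\delta_0$.

This paper contains four sets of results. First, we prove recovery with explicit constants, finitely many moments and no eigenvalue bound. Dominance is needed only along the selection path, and the score gap is divided by the distance between the two competing regressors.

Second, under joint mixing and more moments, we compute the recovery probability up to $o(1)$ without assuming dominance. This gives a necessary and sufficient condition for recovery. It also gives a sharp threshold in which a Gaussian width takes the place of $\sqrt{\log n}$.

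Third, we show that the critical moment order is $4+2\kappa$. The tradeoff between moments and dimension disappears when the errors are conditionally sub Gaussian.

Fourth, we solve a design with near duplicate regressors. BMT succeeds there with a gap of order $\log n/T$, the square of the order required by the results on the first route.

Several ingredients are borrowed. Comparing two predictors through their standardised difference goes back to Hotelling (1940). Tropp and Gilbert (2007) analyse greedy selection through its path on the true support, and Soussen et al. (2013) study reachable subsets without noise. The Gaussian approximation combines Chernozhukov et al. (2017) with standard blocking; see Chang et al. (2024) for dependent data and Fan et al. (2018) for maximal spurious correlations. That lower bounds on sample covariances need few moments is known from Koltchinskii and Mendelson (2015) and Oliveira (2016).

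Section 2 describes the procedure, Section 3 states the results and Section 4 concludes. Proofs are in the Appendix.

**Notation.** Constants $C,c,C_1,\ldots$ are positive and do not depend on $T$. Limits are taken as $T\to\infty$ and $n\to\infty$, and "wpa1" means with probability approaching one. We write $\|\cdot\|$ for the Euclidean or spectral norm and $\|\cdot\|_F$ for the Frobenius norm. For arrays, $\langle v,w\rangle=T^{-1}\sum_tE(v_tw_t)$ and $\|v\|_T^2=\langle v,v\rangle$. Bold letters denote observation vectors.

## 2 Setup

The data satisfy
$$
y_t=\pi'z_t+\sum_{j\in S}\beta_jx_{jt}+u_t,\qquad t=1,\ldots,T,\tag{1}
$$
where $S\subset\{1,\ldots,n\}$ indexes the signals. The number $k=|S|\ge1$ and the dimension $\zeta$ of the controls $z_t$ are fixed. The distribution and the nonzero coefficients may depend on $T$. Candidates outside $S$ are called nonsignals; we do not divide them into proxies and noise.

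BMT starts from the state $A=\varnothing$. For each $j\notin A$ it computes the conventional statistic $t_{j\mid A}$ on $x_{jt}$ in the regression of $y_t$ on $z_t$, $x_{A,t}$ and $x_{jt}$. It admits the maximiser of $|t_{j\mid A}|$, breaking ties by index, if the maximum exceeds
$$
c_A=\Phi^{-1}\Big(1-\frac{\alpha_0}{2(n-|A|)^\delta}\Big).
$$
Otherwise it returns $\widehat S=A$. Here $\delta>0$ and $\alpha_0\in(0,1]$ are fixed, and $\alpha_0$ absorbs the multiplicative constant in the threshold of KSV.

To avoid absolute values, we treat $x_j$ and $-x_j$ as two *signed candidates*. Let $\widehat\rho_{i,A}$ be the sample partial correlation of signed candidate $i$ with $y$, given the controls and $x_A$. Put $d_A=\zeta+|A|+1$. Since $t=\sqrt{T-d_A}\,\widehat\rho/\sqrt{1-\widehat\rho^2}$, BMT maximises $\widehat\rho_{i,A}$ and admits the maximiser when
$$
\sqrt T\,\widehat\rho_{i,A}>\bar c_A,\qquad \bar c_A=c_A\Big(\frac{T}{T-d_A+c_A^2}\Big)^{1/2}.\tag{2}
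$$
If $\log n=o(T)$, then $\bar c_A\sim\sqrt{2\delta\log n}$.

The *signal path* is obtained by running this recursion on the signals alone, without a threshold. It consists of $k$ steps $(A,s)$, where $s$ is the signed signal chosen at state $A$. A deterministic collection $\mathcal R$ of proper subsets of $S$ is *covering* if it contains these $k$ states wpa1. The collection of all proper subsets is always covering.

## 3 Theoretical Results

### 3.1 Assumptions

Write $v^A$ for the residual of an array $v$ after projection on $(z,x_A)$ with respect to $\langle\cdot,\cdot\rangle$.

**Assumption 1.** With respect to $\langle\cdot,\cdot\rangle$, the controls, the signals and $u$ are linearly independent, $u$ is orthogonal to the controls and all candidates, and $\|x_j^S\|_T>0$ for $j\notin S$.

Put $\sigma=\|u\|_T$ and $e_{jt}=x_{jt}^S/\|x_j^S\|_T$. Let $w_t$ be an orthonormal basis for the span of $(z_t,x_{S,t},u_t)$, with last element $u_t/\sigma$. Then $V_{jt}=(w_t',e_{jt})'$ satisfies $T^{-1}\sum_tE(V_{jt}V_{jt}')=I$.

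**Assumption 2.** Each process $(V_{jt})_t$ is strongly mixing, with $\alpha(l)\le C\varrho^l$ for a common $\varrho<1$.

**Assumption 3.** For some $m>4$, $E\|V_{jt}\|^m\le C$ for all $j$ and $t$.

The next condition is used only for the exact characterisations.

**Assumption 4.** The joint process $(z_t,x_{1t},\ldots,x_{nt},u_t)$ is absolutely regular, with coefficient at most $T^C\varrho^l$ at lag $l$.

Assumptions 1–3 place no uniform lower bound on $\|x_j^S\|_T$ and no restriction on the joint distribution of different nonsignals. The scores need not be martingale differences.

We now describe the decisions that BMT has to get right. For $A\subseteq S$, let $\tilde x_i^A=x_i^A/\|x_i^A\|_T$ and $\tilde y^A=y^A/\|y^A\|_T$, and define
$$
\rho_{i,A}=\langle\tilde x_i^A,\tilde y^A\rangle,\qquad
\varphi_{i,A,t}=\tilde x_{it}^A\tilde y_t^A-\tfrac12\rho_{i,A}\{(\tilde x_{it}^A)^2+(\tilde y_t^A)^2\}.
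$$
There are three kinds of *comparison* $\ell$. In the first two, $A\subsetneq S$, $s$ is a signed signal outside $A$, $i\ne s$ is a signed candidate outside $A$, and $h=\|\tilde x_s^A-\tilde x_i^A\|_T\in(0,2]$. In the third, $i$ is a signed nonsignal.

| Comparison $\ell$ | Margin $\mu_\ell$ | Fluctuation $\xi_{\ell t}$ |
|---|---|---|
| Ranking $(A,s,i)$ | $\sqrt T(\rho_{s,A}-\rho_{i,A})/h$ | $(\varphi_{i,A,t}-\varphi_{s,A,t})/h$ |
| Admission $(A,s)$ | $\sqrt T\rho_{s,A}-\bar c_A$ | $-\varphi_{s,A,t}$ |
| Stopping $i$ | $\bar c_S-\sqrt T\rho_{i,S}=\bar c_S$ | $\varphi_{i,S,t}=\pm e_{jt}u_t/\sigma$ |

A ranking margin is $\sqrt T$ times the correlation of $y^A$ with the contrast $\tilde x_s^A-\tilde x_i^A$. The sample margin $\widehat\mu_\ell$ replaces $\rho$ by $\widehat\rho$.

Let $G=(G_\ell)$ be a centred Gaussian vector with the covariance matrix of $(T^{-1/2}\sum_t\xi_{\ell t})_\ell$, and put $v_\ell=\operatorname{Var}(G_\ell)$. The Appendix shows that $v_\ell\le C$, however small $h$ is.

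A *schedule* $\mathcal C$ is a deterministic list of comparisons built from a covering collection $\mathcal R$. It contains all stopping comparisons. For each $A\in\mathcal R$ it also contains one admission comparison and, for each signed nonsignal $i$, one ranking comparison $(A,s,i)$. Different nonsignals may face different signals.

### 3.2 True model recovery

**Theorem 1.** *Let Assumptions 1–3 hold, with $n=O(T^\kappa)$ and $m>4+2\kappa$. For any schedule $\mathcal C$ whose margins are bounded below by a positive constant,*
$$
\Pr(\widehat S\ne S)\le2\sum_{\ell\in\mathcal C}\exp\Big(-\frac{\mu_\ell^2}{2v_\ell}\Big)+o(1).\tag{3}
$$

Terms with $v_\ell=0$ are zero. The following consequence is closest in form to the theorem of KSV.

**Corollary 1.** *Under the assumptions of Theorem 1, $\Pr(\widehat S=S)\to1$ if some schedule satisfies the following conditions.*

*(i) Its admission margins tend to infinity.*

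*(ii) Its ranking margins are at least $(1+\epsilon)\sqrt{2\bar v\log n}$, where $\epsilon>0$ is fixed and the constant $\bar v>0$ bounds the corresponding $v_\ell$.*

*(iii) The exponent satisfies*
$$
\delta>\delta_0:=\limsup_T\max_{j\notin S}\sigma^{-2}\operatorname{Var}\Big(T^{-1/2}\sum_te_{jt}u_t\Big).\tag{4}
$$

With martingale difference scores and conditionally homoskedastic errors, $\delta_0=1$.

**Remark 1.** The tail and eigenvalue conditions of KSV imply Assumption 3 for every $m$. Their dominance condition implies (i) and (ii), with margins of larger order than $\sqrt{\log n}$. This is because $h\le2$, their noise variables have $\rho=0$, and their partial correlations stay away from $\pm1$.

KSV impose mixing on two candidates at a time, whereas Assumption 2 involves $k+1$. Under their hypotheses this affects only the constants. Their Lemma 2 gives $\max_j\|T^{-1}\sum_tV_{jt}V_{jt}'-I\|\le C\sqrt{\log n/T}$ wpa1. Lemma 1 below then gives $\max_\ell|\widehat\mu_\ell-\mu_\ell|\le C_1\sqrt{\log n}$, so any schedule with larger margins ensures recovery. Their Theorems 1 and 2 follow.

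**Remark 2.** The sample correlations of the signals have errors $O_p(T^{-1/2})$. Hence, for any $L_T\to\infty$, the states reachable by steps within $L_T/\sqrt T$ of the best population correlation among the signals form a covering collection. Without near ties, only the $k$ states of the population path remain.

This is a strict gain. Take independent standard normal variables, $y=3x_1+2x_2+x_3+u$, the proxy $x_4=3x_1-3x_2+x_3+e/2$, and $n-4$ noise variables. At $\varnothing$, $\{1\}$ and $\{1,2\}$, the standardised proxy residual has absolute covariances $0.91$, $1.56$ and $0.89$ with $y$. The best signals have $3$, $2$ and $1$, so BMT is consistent for $\delta>1$. At $\{2\}$ the values are $3.12$ and $3$, so the condition of KSV fails.

We turn to necessity. For an ordering $\omega=(s_1,\ldots,s_k)$ of the signals, with signs attached, let $A_r$ contain the indices of $s_1,\ldots,s_{r-1}$. Let $\mathcal L_\omega$ consist of all comparisons $(A_r,s_r)$ and $(A_r,s_r,i)$, together with all stopping comparisons.

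**Theorem 2.** *Let Assumptions 1–4 hold, with $n=O(T^\kappa)$ and $m>4+4\kappa$. If $|\mu_\ell|+v_\ell\ge c$ for all comparisons, then*
$$
\Pr(\widehat S=S)=\sum_\omega\Pr(G_\ell<\mu_\ell\text{ for all }\ell\in\mathcal L_\omega)+o(1).\tag{5}
$$

No dominance or signal strength condition is imposed, so BMT is consistent if and only if the sum in (5) tends to one. The nondegeneracy condition holds, for example, for i.i.d. centred Gaussian observations whose partial correlations stay away from $\pm1$.

Away from the boundary, one number decides the outcome:
$$
W_T=E\max_{\ell\in\mathcal C}G_\ell/\mu_\ell.
$$
Call a schedule *tight* if every pair $(A,s)$ that it uses is a step of the signal path with probability bounded away from zero. Tight schedules exist along every subsequence on which the finitely many step probabilities converge.

**Theorem 3.** *Let Assumptions 1–4 hold, with $n=O(T^\kappa)$ and $m>4+4\kappa$. Let $\mathcal C$ be a schedule with $\min_{\ell\in\mathcal C}\mu_\ell\to\infty$.*

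*(a) If $\limsup W_T<1$, then $\Pr(\widehat S=S)\to1$.*

*(b) If $\mathcal C$ is tight and $\liminf W_T>1$, then $\limsup\Pr(\widehat S=S)<1$. If also the signal path equals one deterministic path wpa1, then $\Pr(\widehat S=S)\to0$.*

When the signal path is deterministic wpa1 and the variances are bounded below, diverging margins in the tight schedule are themselves necessary. The constant in (4) is sharp as well.

**Corollary 2.** *Let Assumptions 1–4 hold, with $n=O(T^\kappa)$ and $m>4+4\kappa$, together with (i) and (ii) of Corollary 1. Suppose that all stopping variances equal a constant $\delta_0>0$.*

*(a) If $\delta=\delta_0=1$, then $\liminf\Pr(\widehat S=S)\ge1-\alpha_0$.*

*(b) Suppose also that the sums $\sum_te_{jt}u_t$ are uncorrelated across $j$. Then $\Pr(\widehat S=S)\to0$ if $\delta<\delta_0$, and $\Pr(\widehat S=S)\to e^{-\alpha_0}$ if $\delta=\delta_0=1$.*

The value $\delta=1$ is the one used in the simulations of KSV. In the setting of part (a), it makes $\alpha_0$ an asymptotic bound on the selection error.

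### 3.3 Moments and the number of candidates

The moment order in Theorem 1 cannot be reduced.

**Theorem 4.** *For every $\kappa>0$ and $4<m<4+2\kappa$ there is a design with $n=\lfloor T^\kappa\rfloor$, one signal and no proxies in which $\Pr(\widehat S=S)\to0$ for every fixed $\delta$. It satisfies Assumptions 1–4 and every hypothesis of Theorem 2 of KSV except the tail bound.*

The failure occurs because an outlier in a candidate coincides with an outlier in the error. Heavy tails in the regressors alone do not limit $n$ to polynomial growth.

**Theorem 5.** *Let Assumptions 1–3 hold for some $m>4$, and let $\log n=O(T^{1-\eta})$ for some $\eta>0$. Suppose that the Gram matrix of $(\tilde x_j^\varnothing)_{j\in S}$ has eigenvalues bounded away from zero. Suppose also that, for some filtration, the controls and candidates are predictable, $u_t$ is adapted, and*
$$
E(e^{\lambda u_t}\mid\mathcal F_{t-1})\le e^{\delta_1\sigma^2\lambda^2/2}\quad\text{for all real }\lambda.
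$$
*There is a constant $C_0$ such that $\Pr(\widehat S=S)\to1$ whenever $\delta>\delta_1$ and, for every $A$ in a covering collection,*
$$
\max_{j\in S\setminus A}|\rho_{j,A}|-\max_{j\notin S}|\rho_{j,A}|\ge C_0\sqrt{\delta\log n/T}.\tag{6}
$$

### 3.4 Comparison with other methods

Consider $k$ concepts, each measured by $N=n/k$ nearly identical series:
$$
x_{gj,t}=\sqrt{1-\theta^2}\,f_{gt}+\theta\varepsilon_{gj,t},\qquad y_t=\sum_{g=1}^k\beta_gx_{g1,t}+u_t.\tag{7}
$$
The variables $f_{gt}$, $\varepsilon_{gj,t}$ and $u_t/\sigma$ are independent standard normals, and there are no controls. The values $\sigma$ and $\beta_1>\cdots>\beta_k>0$ are fixed. Let $n=O(T^\kappa)$ and $\theta^2=\gamma\log n/T$ for a fixed $\gamma>0$. Define
$$
\gamma_*=2\max_g\frac{\sigma^2+\sum_{l>g}\beta_l^2}{\beta_g^2}.
$$

**Proposition 1.** *(a) For $\delta>1$, the recovery probability of BMT tends to one if $\gamma>\gamma_*$ and to zero if $\gamma<\gamma_*$.*

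*(b) If $\gamma<2\sigma^2/\beta_k^2$, the recovery probability of any procedure, averaged over the position of the signal in group $k$, tends to zero.*

Thus BMT attains the optimal order. It attains the optimal constant whenever the maximum defining $\gamma_*$ occurs at $g=k$, in particular when $k=1$.

In (7), the score gap, the smallest eigenvalue of a signal and proxy pair, and the population margin in Tropp's exact recovery condition are all of order $\theta^2$. The eigenvalue conditions of KSV, Ing and Lai (2011), Ing (2020) and Kozbur (2020) therefore fail. Bounds of the type in Zhang (2009) and Cai and Wang (2011) divide the noise level by this margin, so they require $\theta^2$ of order at least $\sqrt{\log n/T}$.

Gao and Aragam (2025) show that exhaustive subset search attains the optimal order for independent Gaussian observations. Kelner et al. (2024) give prediction bounds for a rescaled Lasso in ill conditioned Gaussian factor designs. Sharp constants for greedy selection have been studied for independent Gaussian regressors (Fletcher and Rangan, 2012) and block diagonal designs (Ke and Wang, 2022). Theorems 2 and 3 allow general covariance, serial dependence and heteroskedasticity.

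Methods that delete variables can succeed in well conditioned designs where a proxy outranks the signals. We claim no advantage for BMT in those designs.

## 4 Concluding Remarks

Recovery by BMT depends on the standardised contrasts between signals and their rivals along the selection path. Analysing these contrasts removes the eigenvalue bound and identifies the constants. Under Assumption 4 it yields conditions that are also necessary. Whenever recovery holds, the refitted estimator equals oracle least squares wpa1.

The number of signals is fixed throughout, as in the main theorem of KSV, so their corollary for growing $k$ is not subsumed. We have not settled the boundary case $m=4+2\kappa$, or whether Theorem 2 extends to $4+2\kappa<m\le4+4\kappa$.

## Appendix A Theoretical Derivations

### A.1 Technical Lemmas

#### A.1.1 Quoted inequalities

In (F1) and (F2), $X_t$ is strongly mixing at a geometric rate.

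**(F1)** (Davydov, 1968.) For $p>2$ and any set $J$ of dates, $\operatorname{Var}(\sum_{t\in J}X_t)\le C|J|\sup_t\|X_t\|_{L^p}^2$. If $X$ is bounded and depends on dates at least $l$ after those generating $\mathcal G$, then $E|E(X\mid\mathcal G)-EX|\le4\alpha(l)\|X\|_{L^\infty}$.

**(F2)** (Merlevède et al., 2009, Theorem 2.) If the $X_t$ are centred, $|X_t|\le M$ and $\sup_t\sum_{t'}|\operatorname{Cov}(X_t,X_{t'})|\le C$, then
$$
\Pr\Big(\Big|\sum_{t\le T}X_t\Big|\ge x\Big)\le2\exp\Big(-\frac{cx^2}{T+M^2+xM\log^2T}\Big).
$$

**(F3)** (Freedman, 1975.) Consider a martingale starting at zero with increments bounded by $R$. The probability that it is at least $x$ while its predictable quadratic variation is at most $v$ is at most $\exp[-x^2/\{2(v+Rx)\}]$.

**(F4)** (Berbee, 1979.) On an extended probability space, blocks of an absolutely regular process separated by at least $l$ dates can be replaced by independent blocks with the same marginal laws. Each differs from the original with probability at most the mixing coefficient at lag $l$.

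**(F5)** (Chernozhukov et al., 2017, Proposition 2.1.) Take $q$ independent centred vectors in $\mathbb R^d$, with coordinates bounded by $R$, whose sum has unit coordinate variances. The sum and its Gaussian counterpart assign probabilities to any rectangle that differ by at most $C\{R^2\log^7(dq)\}^{1/6}$.

**(F6)** (Nazarov's inequality; ibid., Lemma A.1.) If a Gaussian vector $G$ in $\mathbb R^d$ has coordinate variances at least $s^2$, then $\Pr(G\le x+\epsilon)-\Pr(G\le x)\le C\epsilon s^{-1}\sqrt{\log(2d)}$.

We also use two standard facts about $d$ jointly Gaussian centred variables with variances at most $s^2$. Their maximum has variance at most $s^2$. Its mean is at most $s\sqrt{2\log d}$, with asymptotic equality for independent $N(0,s^2)$ variables.

#### A.1.2 Auxiliary lemmas for the comparisons

Fix $j\notin S$ and $A\subseteq S$, and use $V_{jt}$ as a coordinate system. Let the orthonormal columns of $U$ span the coordinates of $(z,x_A)$. Let $b$ be the coordinate vector of $\tilde y^A$. Let $a$ be that of $\tilde x_i^A$, where $i$ is a signed version of $j$ or of a remaining signal. Both are unit vectors orthogonal to $U$.

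For a symmetric matrix $\Delta$, define
$$
D=\Delta-\Delta U(I+U'\Delta U)^{-1}U'\Delta,\qquad
F(\Delta,a)=\frac{a'b+a'Db}{\sqrt{(1+a'Da)(1+b'Db)}}.\tag{A.1}
$$
By the Frisch–Waugh–Lovell theorem, $\widehat\rho_{i,A}=F(\Delta_j,a)$, where $\Delta_j=T^{-1}\sum_tV_{jt}V_{jt}'-I$. Put
$$
K_a=\tfrac12(ab'+ba')-\tfrac12(a'b)(aa'+bb').
$$
Then $\varphi_{i,A,t}=V_{jt}'K_aV_{jt}$ and $\operatorname{tr}K_a=0$. For unit vectors, $\|K_a\|_F\le2$ and $\|K_a-K_{\tilde a}\|_F\le3\|a-\tilde a\|$. Hence every comparison satisfies, for some $j$,
$$
\xi_{\ell t}=V_{jt}'K_\ell V_{jt},\qquad\operatorname{tr}K_\ell=0,\qquad\|K_\ell\|_F\le3.\tag{A.2}
$$
In particular, $\sum_tE\xi_{\ell t}=0$, and $v_\ell\le C$ by (F1).

**Lemma 1.** *Let $\|\Delta\|\le1/4$ and $R(a)=F(\Delta,a)-a'b-\operatorname{tr}(K_a\Delta)$. For unit vectors $a$ and $\tilde a$,*
$$
|R(a)|\le C\|\Delta\|^2,\qquad|R(a)-R(\tilde a)|\le C\|\Delta\|^2\|a-\tilde a\|.
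$$

*Proof.* We have $\|D-\Delta\|\le\frac43\|\Delta\|^2$ and $\|D\|\le\frac43\|\Delta\|\le\frac13$. Extend $R$ to the unit ball by the same formulas. Define
$$
H(p,x)=\frac{p+x_1}{\sqrt{(1+x_2)(1+x_3)}}-p-x_1+\tfrac12p(x_2+x_3).
$$
For $|p|\le1$ and $\max_l|x_l|\le1/3$, Taylor's theorem gives $|H|+|\partial_pH|\le C\|x\|^2$ and $\|\nabla_xH\|\le C\|x\|$.

Substitute $p=a'b$ and $x=(a'Db,a'Da,b'Db)$. The gradient of $p$ in $a$ has norm one, while $x$ and its derivative are $O(\|\Delta\|)$. Thus the composite function and its gradient are $O(\|\Delta\|^2)$. It differs from $R(a)$ by $\operatorname{tr}\{K_a(D-\Delta)\}$, whose value and gradient are also $O(\|\Delta\|^2)$. The mean value theorem on the ball completes the proof. ∎

By (F1), $T^{-1}\sum_tw_tw_t'=I+O_p(T^{-1/2})$. Applying Lemma 1 to this block gives
$$
\widehat\rho_{s,A}=\rho_{s,A}+O_p(T^{-1/2})\quad\text{for all signed signals }s\text{ outside }A.\tag{A.3}
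$$

For the rest of this subsection, let Assumptions 1–3 hold with $n=O(T^\kappa)$ and $m>4+2\kappa$. There are $O(n)$ comparisons. Call a probability *negligible* if it is uniformly $O(T^{-L})$ for every $L$.

Fix $p\in(2,m/2)$. Choose $\eta>0$ so small that $M=T^{1/2-3\eta}$ satisfies
$$
T^{(2+\kappa)/m+2\eta}\le M,\qquad\sqrt T M^{1-m/2}\le T^{-\eta},\qquad M^{1-m/(2p)}\le T^{-\eta}.\tag{A.4}
$$
If $m>4+4\kappa$, require also $T^{(2+2\kappa)/m+2\eta}\le M$. Put $\epsilon_T=T^{-\eta/5}$.

Let $Y_{jt}$ be $V_{jt}V_{jt}'$ with each entry clipped to $[-M,M]$, and put $\Delta_j^\circ=T^{-1}\sum_tY_{jt}-I$. For symmetric $K$ with $\|K\|_F\le3$, define
$$
Z=T^{-1/2}\sum_t\operatorname{tr}\{K(Y_{jt}-EY_{jt})\},\qquad
v=\operatorname{Var}\Big(T^{-1/2}\sum_tV_{jt}'KV_{jt}\Big).
$$
Write $Z_\ell$ when $K=K_\ell$. Clipping changes an entry by $O(M^{1-m/2})$ in $L^1$ and by $O(M^{1-m/(2p)})$ in $L^p$. Therefore (A.4) and (F1) give
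$$
|\sqrt T\operatorname{tr}(K\Delta_j^\circ)-Z|\le CT^{-\eta},\qquad
\operatorname{Var}\Big(T^{-1/2}\sum_tV_{jt}'KV_{jt}-Z\Big)\le CT^{-2\eta}.\tag{A.5}
$$

**Lemma 2.** *Fix $x_0>0$. Uniformly in $j$, $K$ and $x\ge x_0$, the probability $\Pr(Z\ge x-\epsilon_T)$ is at most $2\exp\{-x^2/(2v)\}$ plus a negligible term.*

*Proof.* Divide the dates into alternating long and short blocks, of lengths $\lceil T^{2\eta}\rceil$ and $\lceil T^\eta\rceil$; the last block may be incomplete. Write $Z=\sum_rB_r+\sum_rB_r'$ for the corresponding centred sums. Each term is bounded by $CT^{-\eta}$. By (F1) and (A.5),
$$
\operatorname{Var}\Big(\sum_rB_r'\Big)+\sum_rEB_r'^2\le CT^{-\eta},\qquad
\sum_rEB_r^2=v+O(T^{-\eta/2}).\tag{A.6}
$$
The second statement also uses that covariances between long blocks are exponentially small in $T^\eta$.

Let $\mathcal G_r$ be generated by $V_{jt}$ up to the end of long block $r$, with $\mathcal G_0$ trivial. By (F1) and Markov's inequality, except with negligible probability,
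$$
\sum_r|E(B_r\mid\mathcal G_{r-1})|+\sum_r|E(B_r^2\mid\mathcal G_{r-1})-EB_r^2|\le T^{-1}.
$$
The same holds for the short blocks with their own filtration.

Apply (F3) to the conditionally centred block sums. For the short blocks it shows that
$$
\Pr\Big(\Big|\sum_rB_r'\Big|>T^{-\eta/4}\Big)\text{ is negligible}.\tag{A.7}
$$
For the long blocks and $x_0\le x\le\log T$, it then bounds $\Pr(Z\ge x-\epsilon_T)$, up to a negligible term, by
$$
\exp\Big\{-\frac{(x-2\epsilon_T)^2}{2(v+\epsilon_T)}\Big\}.
$$
If $x^2/v\le\log^2T$, then $v\ge x_0^2/\log^2T$ and the exponent is $-x^2/(2v)+o(1)$. Otherwise the exponent is at most $-c\log^2T$. Finally, the bound at $x=\log T$ is negligible because $v\le C$, and this covers larger $x$. ∎

Let $\rho^\circ$ and $\mu_\ell^\circ$ be the correlations and margins obtained from (A.1) with $\Delta_j^\circ$ in place of $\Delta_j$.

**Lemma 3.** *The following statements hold wpa1.*

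*(a) For all comparisons, $|\mu_\ell^\circ-\mu_\ell+Z_\ell|\le\epsilon_T$.*

*(b) For all $A\subseteq S$ the regressions are well defined, $\widehat\rho_{s,A}=\rho_{s,A}^\circ$ for signals, and $|\widehat\rho_{j,A}|\le|\rho_{j,A}^\circ|$ for nonsignals.*

*(c) If $m>4+4\kappa$, then $\widehat\mu_\ell=\mu_\ell^\circ$ for all $\ell$.*

*Proof.* Apply Lemma 2 to each matrix entry, with both signs and $x=\log T$. With (A.5), this gives $\max_j\|\Delta_j^\circ\|\le CT^{-1/2}\log T$ wpa1. Lemma 1 now gives
$$
\mu_\ell^\circ=\mu_\ell-\sqrt T\operatorname{tr}(K_\ell\Delta_j^\circ)+O(T^{-1/2}\log^2T).
$$
For a ranking comparison, the factor $\|a-\tilde a\|=h$ in Lemma 1 cancels the division by $h$. Part (a) follows from (A.5).

By Markov's inequality, $\max_t\|w_t\|\le T^{1/m+\eta}$ and $\max_{j,t}|e_{jt}|\le T^{(1+\kappa)/m+\eta}$ wpa1. By (A.4), only the entries $e_{jt}^2$ can then be clipped. Thus $\Delta_j-\Delta_j^\circ$ vanishes except for a nonnegative last diagonal entry, and $I+\Delta_j$ is positive definite.

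The vector $b$, the columns of $U$ and all signal coordinate vectors have last coordinate zero. In (A.1), the last diagonal entry therefore affects only $a'Da$, and only for a nonsignal. Increasing that entry increases the denominator, which proves (b). If $m>4+4\kappa$, no entry is clipped, which proves (c). ∎

**Lemma 4.** *Suppose also that Assumption 4 holds and $m>4+4\kappa$. Let $\mathcal L$ be a deterministic list of comparisons with $|\mu_\ell|+v_\ell\ge c_0>0$. Then both $\Pr(\min_{\mathcal L}\widehat\mu_\ell>0)$ and $\Pr(\min_{\mathcal L}\widehat\mu_\ell\ge0)$ equal*
$$
\Pr(G_\ell<\mu_\ell\text{ for all }\ell\in\mathcal L)+o(1).
$$

*Proof.* By Lemma 3, $\max_\ell|\widehat\mu_\ell-\mu_\ell+Z_\ell|\le\epsilon_T$ wpa1.

First consider comparisons with $v_\ell<(\log T)^{-2}$. Eventually they have $|\mu_\ell|\ge c_0/2$. By Lemma 2 and the Gaussian tail bound, their $|Z_\ell|$ and $|G_\ell|$ are all below $c_0/4$ wpa1. Hence $\widehat\mu_\ell$ and $\mu_\ell-G_\ell$ both have the sign of $\mu_\ell$. If one such margin is negative, all three probabilities are $o(1)$. Otherwise these comparisons can be dropped. We may therefore assume $v_\ell\ge(\log T)^{-2}$ throughout $\mathcal L$.

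Use (F4) to replace the vectors of long block sums by independent vectors, with total $Z^*$. The coupling fails with negligible probability. By (A.7), $\max_\ell|Z_\ell-Z_\ell^*|\le\epsilon_T$ wpa1. By (A.5), (A.6) and boundedness of the blocks,
$$
\max_\ell E\Big(T^{-1/2}\sum_t\xi_{\ell t}-Z_\ell^*\Big)^2\le CT^{-\eta}.
$$
Take $(G,G^*)$ jointly Gaussian with the covariance matrix of these two vectors. Then $\max_\ell|G_\ell-G_\ell^*|\le\epsilon_T$ wpa1, and eventually $\operatorname{Var}(Z_\ell^*)\ge(2\log T)^{-2}$.

After standardising coordinates, (F5) applies with $R=CT^{-\eta}\log T$. Rectangle probabilities for $Z^*$ and $G^*$ therefore differ by $o(1)$. By (F6), moving all boundaries by $O(\epsilon_T)$ changes the probability for $G$ by $O(\epsilon_T\log^{3/2}T)=o(1)$. ∎

### A.2 Proof of Theorems

#### A.2.1 Proof of Theorem 1 and Corollary 1

By Lemmas 2 and 3(a) and a union bound, the probability that $\mu_\ell^\circ\le0$ for some $\ell\in\mathcal C$ is at most the right side of (3). Suppose that all these margins are positive, that Lemma 3(b) holds, and that the signal path stays in $\mathcal R$.

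At any $A\in\mathcal R$, both signs of each nonsignal $j$ appear in the schedule. Consequently,
$$
|\widehat\rho_{j,A}|\le|\rho_{j,A}^\circ|<\max_s\widehat\rho_{s,A},\qquad\sqrt T\max_s\widehat\rho_{s,A}>\bar c_A.
$$
By induction, BMT follows the signal path to $S$. There, $\sqrt T|\widehat\rho_{j,S}|\le\sqrt T|\rho_{j,S}^\circ|<\bar c_S$ for every $j\notin S$, so it stops. This proves (3).

Under the conditions of Corollary 1, there are finitely many admission terms in (3), and each tends to zero. The ranking terms sum to at most $2^{k+1}n^{1-(1+\epsilon)^2}$. For any $\delta'\in(\delta_0,\delta)$, the stopping terms sum to at most $2n^{1-\delta/\delta'+o(1)}$. ∎

#### A.2.2 Proof of Theorem 2

If $\min_{\mathcal L_\omega}\widehat\mu_\ell>0$, then BMT admits the signed signals in the order $\omega$ and stops. These events are disjoint for different $\omega$. Conversely, BMT never deletes a variable, so $\widehat S=S$ implies $\min_{\mathcal L_\omega}\widehat\mu_\ell\ge0$ for some $\omega$. There are $2^kk!$ signed orderings, and applying Lemma 4 to each gives (5). ∎

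To check nondegeneracy for i.i.d. centred Gaussian data, note that $v_\ell=2\|K_\ell\|_F^2$ and $K_ab=(1-\rho^2)a/2$, where $\rho=a'b$. This bounds the admission and stopping variances below. For a ranking comparison with $|\mu_\ell|\le1$, it gives $\|K_\ell b\|\ge(1-\rho_{s,A}^2)/2-T^{-1/2}$.

#### A.2.3 Proof of Theorem 3 and Corollary 2

Divide $\mathcal C$ into the stopping group and one group for each pair $(A,s)$. The number of groups is bounded. Within a group, $\max G_\ell/\mu_\ell$ has variance at most $\max v_\ell/\mu_\ell^2=o(1)$. Thus each group maximum equals its mean plus $o_p(1)$, and $W_T$ equals the largest group mean plus $o(1)$.

In case (a), $G_\ell<\mu_\ell$ throughout $\mathcal C$ wpa1. By Lemma 4, all sample margins in $\mathcal C$ are positive wpa1. The induction in A.2.1 gives recovery.

In case (b), apply Lemma 4 to the group with the largest mean. Some sample margin in that group is negative wpa1. If it is the stopping group, BMT cannot stop at $S$. Suppose instead that it is the group of $(A,s)$. On the event $\widehat S=S$, BMT follows the signal path, and a negative margin in this group prevents that path from containing $(A,s)$. In both cases,
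$$
\Pr(\widehat S=S)\le1-q_T+o(1),
$$
where $q_T$ is the smallest step probability among the pairs used by $\mathcal C$. Tightness gives $\liminf q_T>0$, and $q_T\to1$ if the signal path is deterministic wpa1. This proves Theorem 3.

In the last situation, if the variances are bounded below, Lemma 4 applied to a single comparison gives $\Pr(\widehat S=S)\le\Phi(\mu_\ell/\sqrt{v_\ell})+o(1)$. Diverging margins are therefore necessary.

For Corollary 2, the argument in A.2.1 shows that BMT reaches $S$ wpa1. Lemma 4 then gives
$$
\Pr(\widehat S=S)=\Pr\Big(\max_{j\notin S}|G_j|<\bar c_S\Big)+o(1),
$$
where $G_j\sim N(0,\delta_0)$ are the stopping coordinates. Since $\bar c_S-c_S=O(T^{-1}\log^{3/2}n)$, we have $(n-k)\Pr(|G_j|\ge\bar c_S)\to\alpha_0$ when $\delta=\delta_0=1$. The same quantity diverges when $\delta<\delta_0$. A union bound gives (a), and independence of the $G_j$ gives (b). ∎

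#### A.2.4 Proof of Theorem 4

Increasing $m$ if necessary, assume $\max(4,2+2\kappa)<m<4+2\kappa$. Put $q=\log T/T$, $L_1=q^{-1/m}$ and $L_2=\{(n-1)/q\}^{1/m}$.

Take the following variables to be mutually independent and independent over time: $x_{1t}\sim N(0,1)$, Rademacher signs $\varepsilon_{jt}$, indicators $b_t$ with mean $q$, and indices $J_t$ uniform on $\{2,\ldots,n\}$. With no controls, set
$$
u_t=\varepsilon_{0t}(1+L_1b_t),\qquad
x_{jt}=\varepsilon_{jt}(1+L_2b_t\mathbf 1\{J_t=j\})\ \ (j\ge2),\qquad
y_t=x_{1t}+u_t.
$$
The candidates and the error are uncorrelated, have variances tending to one, and have bounded $m$th moments. Rescaling $u$ to unit variance does not affect what follows. The stated assumptions hold, with dominance holding because there are no proxies.

Wpa1, the number of dates with $b_t=1$ lies between $1$ and $2\log T$, and their indices $J_t$ are distinct. Condition on such a realisation of $(b_t,J_t)_t$, and let $j$ be the index at the first of these dates. Since $L_2^2+L_1^2\log T=o(T)$, both $\|\mathbf x_j\|^2$ and $\|\mathbf u\|^2$ equal $T\{1+o(1)\}$.

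That first date contributes at least $L_1L_2$ in absolute value to $\mathbf x_j'\mathbf u$. The other dates contribute a centred sum with variance $O(T)$. Partialling out $\mathbf x_1$ changes the cross product by $O_p(1)$ and cannot increase the norms. Hence
$$
\sqrt T|\widehat\rho_{j,S}|\ge\{1-o(1)\}L_1L_2/\sqrt T-O_p(1).
$$
Now $L_1L_2\sim T^{(2+\kappa)/m}(\log T)^{-2/m}$, and $(2+\kappa)/m>1/2$. The statistic therefore exceeds $\bar c_S$ wpa1, so BMT cannot return $S$. ∎

#### A.2.5 Proof of Theorem 5

Put $\epsilon=\sqrt{\log n/T}$. Let $P_A$ be the sample projection on the controls and $x_A$, and let $M_A=I-P_A$. The sub Gaussian condition forces $\delta_1\ge1$.

*Step 1: a lower bound on the Gram matrices.* Set $M=(\epsilon\log^2T)^{-1}$, and keep only the summands $V_{jt}V_{jt}'$ with $\|V_{jt}\|^2\le M$. This decreases the Gram matrix in the positive semidefinite order. Its mean changes by $O(M^{1-m/2})=o(\epsilon)$, since $m>4$ and $\epsilon=O(T^{-\eta/2})$.

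Apply (F2) to each truncated entry with $x=LT\epsilon$. The bound is $2\exp\{-cL^2\log n/(1+L)\}$, which is $O(n^{-2})$ for large $L$. Thus, wpa1,
$$
I+\Delta_j\succeq(1-C_1\epsilon)I\ \text{ for all }j\notin S,\qquad
\Big\|T^{-1}\sum_tw_tw_t'-I\Big\|\le C_1\epsilon.\tag{A.8}
$$

*Step 2: stopping.* The matrix $\Delta_j+C_1\epsilon I$ is positive semidefinite, and its $w$ block has norm at most $2C_1\epsilon$. By Cauchy–Schwarz,
$$
\Big\|T^{-1}\sum_tw_te_{jt}\Big\|^2\le2C_1\epsilon\,\|\mathbf e_j\|^2/T.
$$
Hence $\|P_S\mathbf e_j\|^2\le4C_1\epsilon\|\mathbf e_j\|^2$. Also $\|P_S\mathbf u\|=O_p(\sigma)$. Uniformly in $j$, it follows that
$$
\|(P_{S\cup\{j\}}-P_S)\mathbf u\|\le\{1+o(1)\}\frac{|\mathbf e_j'\mathbf u|}{\|\mathbf e_j\|}+o_p(\sigma).
$$

The process $\exp\{\lambda\sum e_{jt}u_t-\tfrac12\lambda^2\delta_1\sigma^2\sum e_{jt}^2\}$ is a supermartingale. For any $B>0$ and $\iota>0$, optimising over $\lambda$ gives
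$$
\Pr\big(|\mathbf e_j'\mathbf u|>\sigma x\|\mathbf e_j\|,\ B\le\|\mathbf e_j\|^2\le(1+\iota)B\big)\le2e^{-x^2/\{2\delta_1(1+\iota)\}}.
$$
By (A.8) and Markov's inequality, all $\|\mathbf e_j\|^2$ lie in $[T/2,n^2T]$ wpa1. For fixed $\iota$, this range is covered by $O(\log n)$ such intervals. Fix $\delta'\in(\delta_1,\delta)$ and take $\iota$ small. A union bound gives, wpa1,
$$
\max_{j\notin S}\|(P_{S\cup\{j\}}-P_S)\mathbf u\|\le\sigma\sqrt{2\delta'\log n}.\tag{A.9}
$$
Since $\|M_S\mathbf u\|=\sigma\sqrt T\{1+o_p(1)\}$, BMT stops if it reaches $S$.

*Step 3: ranking and admission.* Fix $A$ in the covering collection. Put $g=y^A-u$, $\tau=\|g\|_T/\|y^A\|_T\in(0,1]$ and $r_j=|\rho_{j,A}|/\tau$. Thus $r_j$ is the absolute correlation between $x_j^A$ and $g$. Let $r_*=\max_{j\in S\setminus A}r_j$.

Rescale the signals so that $\|x_j^\varnothing\|_T=1$. Then
$$
\|g\|_T^2=\sum_{j\in S\setminus A}\beta_j\langle x_j^A,g\rangle\le\sqrt k\,\|\beta_{S\setminus A}\|\,r_*\|g\|_T.
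$$
The eigenvalue condition gives $\|g\|_T\ge c\|\beta_{S\setminus A}\|$, so $r_*$ is bounded away from zero.

For $j\notin S$, (A.8) gives
$$
\|M_A\mathbf g\|^2-\|M_{A\cup\{j\}}\mathbf g\|^2
\le T\|g\|_T^2\{1+C_1\epsilon-(1-C_1\epsilon)(1-r_j^2)\}
\le T\|g\|_T^2(r_j^2+2C_1\epsilon).
$$
The left side equals $\|(P_{A\cup\{j\}}-P_A)\mathbf g\|^2$. By (A.9),
$$
\|(P_{A\cup\{j\}}-P_A)\mathbf u\|\le\|P_{S\cup\{j\}}\mathbf u\|\le2\sigma\sqrt{\delta\log n}
$$
wpa1. Moreover, $\sigma\le\|y^A\|_T$ and $\|M_A\mathbf y\|=\sqrt T\|y^A\|_T\{1+o_p(\epsilon)\}$.

Put $\bar r=\max(r_*/2,\max_{j\notin S}r_j)$, which is bounded away from zero. These bounds give, wpa1,
$$
\max_{j\notin S}|\widehat\rho_{j,A}|=\max_{j\notin S}\frac{\|(P_{A\cup\{j\}}-P_A)\mathbf y\|}{\|M_A\mathbf y\|}\le\tau\bar r+C_2\sqrt\delta\,\epsilon.
$$
By (A.3), the best signal has sample correlation $\tau r_*+o_p(\epsilon)$. Condition (6) gives $\tau(r_*-\bar r)\ge C_0\sqrt\delta\,\epsilon/2$ and $\tau r_*\ge C_0\sqrt\delta\,\epsilon$. For large $C_0$, this signal outranks every nonsignal and passes (2). Induction along the signal path completes the proof. ∎

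#### A.2.6 Proof of Proposition 1

Assumptions 1–4 hold for every $m$. By (A.3), the signal path takes the groups in the order $1,\ldots,k$ wpa1, and we use the corresponding tight schedule. As in A.2.3, $W_T$ can be computed, up to $o(1)$, over any bounded number of subfamilies.

At step $g$, put $\Sigma_g=\sigma^2+\sum_{l>g}\beta_l^2$. The signal has correlation $\rho=\beta_g/(\beta_g^2+\Sigma_g)^{1/2}$. The admission margin is of order $\sqrt T$. So are the ranking margins against other groups and against negatively signed candidates. These comparisons contribute $o(1)$ to $W_T$. The stopping comparisons have unit variance and contribute at most $\delta^{-1/2}+o(1)$.

For a positively signed rival $i=(g,j)$, we have $\rho_{i,A}=(1-\theta^2)\rho$ and $h=\sqrt2\,\theta$. Hence $\mu_\ell=\rho\sqrt{\gamma\log n/2}$, and
$$
\xi_{\ell t}=2^{-1/2}(\varepsilon_{gj,t}-\varepsilon_{g1,t})(\tilde y_t^A-\rho x_{g1,t})+R_{jt},\qquad\|R_{jt}\|_{L^2}\le C\theta.
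$$
The factor $\tilde y_t^A-\rho x_{g1,t}$ is independent of group $g$ and has variance $1-\rho^2$. The Gaussian coordinates can therefore be written as $\{(1-\rho^2)/2\}^{1/2}(\chi_j-\chi_1)$, with independent standard normal $\chi_j$, plus Gaussian errors of standard deviation $O(\theta)$.

Their expected maximum is asymptotic to $\{(1-\rho^2)\log n\}^{1/2}$. Their contribution to $W_T$ thus tends to $\{2\Sigma_g/(\gamma\beta_g^2)\}^{1/2}$. Part (a) follows from Theorem 3.

For (b), we use the classical argument for locating one shifted Gaussian mean among many. Reveal all parameters except the position of the signal in group $k$. The law of the regressors does not depend on that position. The Bayes rule under a uniform prior therefore minimises the residual sum of squares with known coefficients.

When the true position is $1$, the criterion at $j$ minus the criterion at $1$ is
$$
\beta_k^2\theta^2\|\boldsymbol\varepsilon_{k1}-\boldsymbol\varepsilon_{kj}\|^2+2\beta_k\theta\,\mathbf u'(\boldsymbol\varepsilon_{k1}-\boldsymbol\varepsilon_{kj}).
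$$
The squared norms equal $2T\{1+o_p(1)\}$ uniformly in $j\ne1$. Given $\mathbf u$, the products $\mathbf u'\boldsymbol\varepsilon_{kj}$ are independent $N(0,\|\mathbf u\|^2)$. The minimum of the display over $j\ne1$ is consequently
$$
\{2\beta_k^2\gamma-2\beta_k\sigma\sqrt{2\gamma}+o_p(1)\}\log n.
$$
This is negative wpa1 when $\gamma<2\sigma^2/\beta_k^2$. By symmetry, the Bayes rule has average success probability tending to zero, and hence so does every procedure. ∎
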